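# Noisy Matrix Completion with Cross-Concentrated Sampling: Sharp Entrywise Rates and Optimal Non-Adaptive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-Concentrated Sampling (CCS) was introduced as a flexible substitute for uniform sampling in matrix completion. We show that, in the worst case over incoherent matrices, it can also be polynomially more accurate. Consider $N$ samples, with independent Gaussian noise of variance $\sigma^2$, of a bounded $\mu$-incoherent $n\times n$ matrix of rank at most $r$. No lower bound on the singular values is imposed. Assume that $\mu\ge4$, that $\mu r\le c\sqrt n$, and that $N\le 2n^2$ exceeds by logarithmic factors the number of samples needed to reach the noise level. For a cross of relative width $\delta$, observed at rate at most one, we prove that the minimax squared entrywise error is, up to absolute constants,
$$\frac{\sigma^2n}{N}\Big(\mu r\log n+\mu r^{3/2}\sqrt{\log n}+\mu^2r^2\sqrt\delta\Big).$$
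A polynomial-time CUR estimator attains this rate. No non-adaptive design improves the first two terms, while uniform sampling ($\delta=1$) pays the third in full. In the same regime, we find the optimal error over all non-adaptive designs with a cap on the number of samples per row and column. A cross with a more densely sampled intersection attains it.

## 1 Introduction

Matrix completion (MC) [2] asks for a low-rank matrix $X\in\mathbb R^{n\times n}$ given a few of its entries. When the entries are ratings, the observations are noisy and each prediction is used on its own. We therefore consider samples
$$y_t=[X]_{i_t,j_t}+\xi_t,\qquad t=1,\dots,N,\tag{1}$$
with independent $\xi_t\sim\mathcal N(0,\sigma^2)$, and judge an estimate $\widehat X$ by its largest entrywise error $\|\widehat X-X\|_\infty$.

Most of the theory draws the locations uniformly. CUR decomposition suggests another choice. Let $R=[X]_{\mathcal I,:}$, $C=[X]_{:,\mathcal J}$ and $U=[X]_{\mathcal I,\mathcal J}$. If the core $U$ has the same rank as $X$, then $X=CU^\dagger R$, so the cross formed by $R$ and $C$ determines the matrix. Cai, Huang, Li and Needell [1] proposed to observe only a random part of this cross, and called the scheme Cross-Concentrated Sampling (CCS). Their guarantee can be summarized as follows.

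**Theorem 1** ([1, Theorem 4]). *Let $X$ be $\mu$-incoherent, with rank $r$ and condition number $\kappa$, and let $\sigma=0$. Take a random cross with at least a large constant times $\kappa^2\mu^2r^2\log^2n$ rows and columns. Then $O(\kappa^2\mu^2r^2n\log^2n)$ samples from the cross determine $X$ with high probability.*

In the noiseless experiments of [1], the required number of samples hardly depends on the width of the cross. Concentration thus appears to cost little. This leaves two questions open. Can concentration improve accuracy? If the locations may be chosen freely in advance, what is the best choice? We answer both for the worst-case entrywise error, in the regime specified in Section 2.1.

### 1.1 Related Work and Contributions

#### 1.1.1 Matrix Completion

Without noise, the sample complexity of uniform sampling is of order $\mu rn\log n$. The lower bound is from [3], and the extra logarithm in the upper bound of [4] has recently been removed [5, 6].

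With noise, the entrywise bounds of [7, 8] require the smallest nonzero singular value to exceed the noise level. Tran and Vu [9] remove condition number and gap assumptions for polylogarithmic rank, with a sample size that is cubic in $r$. These works use uniform sampling. Xi, Yu and Chen [10] obtain entry-specific minimax bounds for non-uniform sampling, up to logarithms and rank-dependent factors. The effect studied here lies in the dependence on rank and coherence.

Luo, Ma, Stephan and Zhu [11] show that a non-adaptive design can bypass a computational barrier in tensor completion, and can reduce the cost of one-sided subspace recovery. Our separation concerns the entries of a square matrix and holds against all estimators, whatever their running time.

#### 1.1.2 CUR Decomposition

Stabilizing CUR by truncating the inverse of the core goes back to [12, 13]. Entrywise guarantees from noisy anchor rows and columns appear in [14, 15, 16]. They depend on the smallest singular value of the core or on related spectral assumptions. For example, the adaptive method of [15] has a factor $\kappa^4$ in its sample size, and [16] reaches accuracy $\varepsilon$ with $\widetilde O(nr^2\varepsilon^{-4})$ samples.

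We borrow three further ideas. Estimating the short side of an unbalanced matrix from a debiased Gram matrix is as in [17, 18]. Multiplying estimates from independent subsamples is classical for quadratic functionals [19]. One of our lower bounds uses information percolation [20, 21].

#### 1.1.3 Contributions

Our lower bounds assume $\mu\ge4$ and $\mu r\le c\sqrt n$. Our upper bounds assume that $N\le2n^2$ is large enough to bring the error below $\sigma$, with logarithmic slack. In this regime:

1. We determine the minimax entrywise error of CCS up to absolute constants, from a cross observed at rate one to uniform sampling (Theorem 4).
2. We prove a lower bound for every non-adaptive design, in terms of its sample size and the spectral norm of its matrix of sample counts (Theorem 3).
3. We solve the non-adaptive design problem under a cap on the samples per row and column (Theorem 5). A cross is optimal. Every design with balanced rows and columns loses a factor of order at least $\mu r/(\log n+\sqrt{r\log n})$ in squared error.
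4. We give a polynomial-time CUR estimator that attains these rates without any assumption on the signal strength or the condition number (Theorem 2).

### 1.2 Notation

We write $\|M\|$, $\|M\|_{\mathrm F}$, $\|M\|_{2,\infty}$ and $\|M\|_\infty$ for the spectral norm, the Frobenius norm, the largest row norm and the largest absolute entry. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The constant $c>0$ is sufficiently small, the constants $K,K',K_0,K_1,K_2$ are sufficiently large, and $n$ exceeds an absolute constant. Sample counts are rounded down when necessary.

| Notation | Description |
|---|---|
| $m$, $\delta=m/n$ | width and relative width of the cross |
| $N$ | total number of samples |
| $k$ | $\mu r$ |
| $L$ | $\log n$ |
| $\ell$ | $L+\sqrt{rL}$ |

## 2 Proposed Model

A *non-adaptive design* is a possibly random $n\times n$ matrix $D$ of nonnegative integers, chosen independently of $X$ and of the noise. Entry $(i,j)$ is observed $[D]_{i,j}$ times according to (1). The estimator knows $D$ and any randomness used to generate it. The *workload* of $D$ is its largest row or column sum. In a rating survey, this is the heaviest demand placed on one user or item.

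We study the design of [1], which we call *plain*, and a *core-weighted* variant.

> **Procedure 1: Cross-Concentrated Sampling**
>
> 1. Choose independent, uniformly random $m$-element sets $\mathcal I,\mathcal J\subseteq[n]$.
> 2. *Plain CCS.* Draw lists $\Omega_R$ from $\mathcal I\times[n]$ and $\Omega_C$ from $[n]\times\mathcal J$, each of length $N/2$.
> 3. *Core-weighted CCS.* Instead draw $\Omega_R$, $\Omega_C$ and a third list $\Omega_U$ from $\mathcal I\times\mathcal J$, each of length $N/3$.
>
> All locations are drawn independently and uniformly, with replacement.

**Remark 1.** Plain CCS observes each arm of the cross at rate $N/(2mn)$. At rate one it is the with-replacement analogue of CUR sampling. At $\delta=1$ it is uniform sampling. In model (1), repeated observations of an entry carry independent noise.

### 2.1 Theoretical Results

The proofs of the results in this section are in Section 4. Fix $r\ge1$, $\mu\ge1$ and $\beta\ge\sigma>0$.

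**Assumption 1 (incoherence).** *$X$ has rank at most $r$ and $\|X\|_\infty\le\beta$. Its compact SVD $W\Sigma V^\top$ satisfies $\|W\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{\mu r/n}$.*

The *minimax error* $\operatorname{Err}(D)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\mathbb P(\|\widehat X-X\|_\infty\le\varepsilon)\ge3/4$ for every $X$ obeying Assumption 1. Define
$$T=1+\Big\lceil\log_2\frac\beta\sigma\Big\rceil,\qquad 
\Psi=\begin{cases}k\ell+k^2\sqrt\delta&\text{for plain CCS,}\\ k\ell+k^2\delta&\text{for core-weighted CCS.}\end{cases}$$

**Assumption 2 (sample size).** *$KTn(\Psi+kL^5)\le N\le2n^2$. For plain CCS, also $N\le2mn$. For core-weighted CCS, also $m\ge K(kL+L^3)$.*

We begin with an upper bound for CCS and a lower bound for all designs.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2, which is given $r,\mu,\sigma,\beta$, runs in polynomial time. With probability at least $1-n^{-5}$, its output satisfies*
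$$\|\widehat X-X\|_\infty^2\lesssim\frac{\sigma^2n}{N}\,\Psi .$$

**Theorem 3.** *Let $\mu\ge4$ and $k\le c\sqrt n$. Let $D$ be any non-adaptive design with at most $N$ samples such that $\mathbb P(\|D\|\le\lambda)\ge0.99$. Then*
$$\operatorname{Err}(D)^2\gtrsim\min\Big\{\beta^2,\ \sigma^2\Big(\frac{k\ell n}{N}+\frac{k^2}{\lambda}\Big)\Big\}.$$
*This remains true if $X$ is restricted to have rank exactly $r$ and condition number at most $3$.*

These bounds match, which gives our two main theorems.

**Theorem 4 (the rate of CCS).** *Let $\mu\ge4$ and $k\le c\sqrt n$. Under Assumption 2, both versions of CCS have $\operatorname{Err}^2\asymp\sigma^2n\Psi/N$. For plain CCS, this reads*
$$\operatorname{Err}^2\asymp\frac{\sigma^2n}{N}\Big(\mu r\log n+\mu r^{3/2}\sqrt{\log n}+\mu^2r^2\sqrt\delta\Big).$$

**Theorem 5 (the optimal design).** *Let $\mu\ge4$ and $k\le c\sqrt n$. Suppose that*
$$K'Tnk(\ell+L^5)\le N\le2n^2,\qquad \max\{2N/n,\ K'Tk^2\}\le\Lambda\le\infty .$$
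*Over all non-adaptive designs with at most $N$ samples and workload at most $\Lambda$,*
$$\inf_D\operatorname{Err}(D)^2\asymp\sigma^2\Big(\frac{k\ell n}{N}+\frac{k^2}{\Lambda}\Big).$$
*This order is attained by core-weighted CCS with $m=\min\{n,\lceil\max(2N/\Lambda,\,n\ell/k)\rceil\}$, where no samples are taken in the unlikely event that the drawn locations violate the cap.*

Without a cap, the optimal squared error is of order $\sigma^2k\ell n/N$. Within the range of these theorems, plain CCS attains it exactly when $\delta\lesssim(\ell/k)^2$.

When $k\gg\ell$, concentration is also necessary. Since $\|D\|$ is at most the workload, an optimal design must allow some row or column at least of order $k/\ell$ times the average number of samples. This rules out uniform sampling, regular expanders and balanced block designs alike.

**Example 1.** Let $\mu=4$, $\beta=\sigma$, $r\asymp n^{1/4}$ and $N\asymp n^{8/5}$. Uniform sampling has squared error of order $\sigma^2n^{-1/10}$. Plain CCS with $\delta\asymp n^{-1/4}$ has squared error of order $\sigma^2n^{-9/40}\sqrt{\log n}$, which is optimal among non-adaptive designs. It observes only a vanishing fraction of its cross.

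**Remark 2.** These are worst-case statements. The matrices that defeat uniform sampling have many weak components that add up at one entry, or a weak component that is unusually large at one row and one column. We claim no advantage for CCS when all nonzero singular values are far above the noise, so there is no conflict with the noiseless experiments of [1].

## 3 A Polynomial-Time Solver

The solver makes $T$ passes, each on fresh samples. A pass receives a current estimate $Z$ and a number $\nu\ge\sigma+\|X-Z\|_\infty$. In describing one pass, we let $N$ be the number of samples given to that pass.

Cut each sample list into four equal batches. For a batch of $q$ samples from a block $S\times S'$, put $p=q/(|S||S'|)$ and form
$$Y=[Z]_{S,S'}+\frac1p\sum_t\big(y_t-[Z]_{i_t,j_t}\big)e_{i_t}e_{j_t}^\top .\tag{2}$$
This is the gradient step of the ICURC algorithm of [1], and it is unbiased for $[X]_{S,S'}$. Let $R_1,\dots,R_4$ and $C_1,\dots,C_4$ be the matrices (2) obtained from $\Omega_R$ and $\Omega_C$.

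**Estimating the core.** For core-weighted CCS, let $\widehat U$ be the matrix (2) from the first batch of $\Omega_U$. For plain CCS, we use the long arms of the cross to denoise the core. Let $P$ project onto the eigenvectors of the $r$ largest eigenvalues of $R_1R_2^\top+R_2R_1^\top$. Define $Q$ in the same way from $C_1^\top C_2+C_2^\top C_1$, and set
$$\widehat U=P\,[R_3]_{:,\mathcal J}\,Q .$$

**Inverting the core.** Put
$$s=K_0\,\nu\,\frac mk\sqrt{\frac{n\Psi}N},\qquad\eta=\sqrt{\frac{2k}m},\qquad\|M\|_\eta=\max\{\|M\|,\ \eta^{-1}\|M\|_{2,\infty}\}.$$
Choose any $\Theta\in\mathbb R^{m\times m}$ satisfying
$$\begin{gathered}\|\widehat U-\widehat U\Theta\widehat U\|\le5s,\qquad\|\Theta\widehat U\|_\eta\le 2,\qquad\|\Theta^\top\widehat U^\top\|_\eta\le2,\\ \|\Theta\|_\eta\le\frac1s,\qquad\|\Theta^\top\|_\eta\le\frac1s,\qquad\|\Theta\|_{\mathrm F}\le\frac{\sqrt r}s,\qquad\|\Theta\|_\infty\le\frac{\eta^2}s.\end{gathered}\tag{3}$$
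If there is none, take $\Theta=0$. The pass returns $C_4\Theta R_4$.

> **Algorithm 2: Regularized CUR Completion**
>
> 1. Set $Z=0$.
> 2. For $t=0,\dots,T-2$, replace $Z$ by the output of a pass with $\nu=2^{1-t}\beta$, using a fresh fraction $1/(2T)$ of each list.
> 3. Return the output $\widehat X$ of a pass with $\nu=2\sigma$, using a fresh half of each list.

**Remark 3.** The threshold $s$ explains the rate. Ignoring the singular values of $U$ below $s$ causes an entrywise bias of order $sk/m$. Inverting the others multiplies the noise of $C_4$ by that of $R_4$, at a cost of order $\nu^2\ell/(sp)$. Balancing the two gives the term $k\ell$ in $\Psi$. However, $s$ must also dominate the error in $\widehat U$, which gives the second term. Concentration reduces this error until the balance becomes attainable.

### 3.1 Implementation

Each constraint in (3) bounds a norm of an affine function of $\Theta$, so (3) is a semidefinite feasibility problem of size polynomial in $m$. Satisfying the constraints within a factor of two changes only the constants in our proofs, so standard polynomial-time solvers suffice. The other steps are matrix products and eigendecompositions. Assumption 2 gives $T\le n$, and hence the whole algorithm runs in polynomial time.

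## 4 Proofs

### 4.1 Proof of Theorem 2

Replace each $\xi_t$ by $\xi_t\mathbf 1\{|\xi_t|\le6\sigma\sqrt L\}$. Since $N\le2n^2$, this changes the data with probability at most $n^{-10}$. Throughout this subsection, the noise is therefore independent and centered, has variance at most $\sigma^2$, and is bounded by $6\sigma\sqrt L$.

Assumption 2 gives $m\ge KkL/2$ for both designs. By the matrix Chernoff inequality for sampling without replacement [24], with probability at least $1-n^{-10}$,
$$\tfrac12I\preceq\tfrac nm[W]_{\mathcal I,:}^\top[W]_{\mathcal I,:}\preceq\tfrac32I,\qquad\tfrac12I\preceq\tfrac nm[V]_{\mathcal J,:}^\top[V]_{\mathcal J,:}\preceq\tfrac32I.\tag{4}$$
We fix such $\mathcal I$ and $\mathcal J$.

We use two further published inequalities. Let $H$ be a sum of independent centered random matrices, with at most $n$ rows and columns, each of norm at most $b$. Put $\varsigma^2=\max\{\|\mathbb EHH^\top\|,\|\mathbb EH^\top H\|\}$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}H)\|$. Each of the following holds with probability at least $1-n^{-10}$:
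$$\|H\|\lesssim\varsigma+(v\varsigma)^{1/2}L^{3/4}+vL^{1/2}+b^{1/3}\varsigma^{2/3}L^{2/3}+bL\lesssim\varsigma+vL^{3/2}+bL^2,\tag{5}$$
$$\|H\|_2\lesssim(\mathbb E\|H\|_2^2)^{1/2}+v\sqrt L+bL\qquad\text{if $H$ is a vector.}\tag{6}$$
The first bound in (5) is the inequality of Brailovskaya and van Handel [22], applied to the self-adjoint dilation of $H$. The second follows from Young's inequality. Bound (6) is Talagrand's inequality in Bousquet's form [23].

**Lemma 6.** *Let $E=Y-[X]_{S,S'}$, with $Y$ as in (2), and let $Z,A,B$ be fixed. Let $f$ be a specified row or column of $E$, written as a column vector. Each of the following holds with probability at least $1-n^{-10}$:*
$$\|AEB\|\lesssim\frac\nu{\sqrt p}\Big(\|A\|_{\mathrm F}\|B\|+\|A\|\|B\|_{\mathrm F}+L^{3/2}\|A\|\|B\|\Big)+\frac{\nu L^{5/2}}p\|A^\top\|_{2,\infty}\|B\|_{2,\infty},\tag{7}$$
$$\|Af\|_2\lesssim\frac\nu{\sqrt p}\big(\|A\|_{\mathrm F}+\sqrt L\|A\|\big)+\frac{\nu L^{3/2}}p\|A^\top\|_{2,\infty}.\tag{8}$$
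*In particular, for a fixed vector $x$,*
$$|x^\top f|\lesssim\nu\sqrt{L/p}\,\|x\|_2+\nu L^{3/2}p^{-1}\|x\|_\infty.\tag{9}$$

*Proof.* Given its location, each residual $y_t-[Z]_{i_t,j_t}$ has second moment at most $\nu^2$ and absolute value at most $6\nu\sqrt L$. Thus $E$ is a sum of $q$ independent centered matrices, and
$$\operatorname{Var}\langle M,E\rangle\le\nu^2\|M\|_{\mathrm F}^2/p\qquad\text{for every fixed }M.$$
For $H=AEB$, this gives $v^2\le\nu^2\|A\|^2\|B\|^2/p$, together with
$$\mathbb EHH^\top\preceq\frac{\nu^2}p\|B\|_{\mathrm F}^2AA^\top,\qquad \mathbb EH^\top H\preceq\frac{\nu^2}p\|A\|_{\mathrm F}^2B^\top B.$$
Also $b\lesssim\nu\sqrt L\,\|A^\top\|_{2,\infty}\|B\|_{2,\infty}/p$. Now (5) gives (7). Taking $B$ to be a coordinate vector in (6), and transposing $E$ if needed, gives (8). Taking $A=x^\top$ gives (9). ∎

The next three lemmas concern one pass with $N$ samples. We assume that
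$$N\ge nk(\ell+L^5),\qquad m\ge L^3,\qquad\text{and, for plain CCS,}\quad N\le2mn.\tag{10}$$
Let $p\asymp N/(mn)$ be the rate of a batch of $\Omega_R$ or $\Omega_C$. Then
$$pm\gtrsim k(\ell+L^5),\qquad\frac{\eta^2}p\lesssim L^{-5},\qquad s^2\asymp K_0^2\,\frac{\nu^2m}p\cdot\frac\Psi{k^2}.\tag{11}$$

**Lemma 7.** *If $K_0$ is large enough, then $\|\widehat U-U\|\le s$ with probability at least $1-n^{-8}$.*

*Proof.* For core-weighted CCS, a batch of $\Omega_U$ has rate of order $p/\delta$. Apply (7) with $A=B=I$. Since $m\ge L^3$ and $pm\gtrsim L^5$, we get $\|\widehat U-U\|^2\lesssim\nu^2m\delta/p$, which suffices by (11).

For plain CCS, (10) gives $m\ge k(\ell+L^5)/2$. Write $R_a=R+E_a$. Taking $A=I$ in (7), and $B$ equal to $V$, $I$ or a coordinate vector, gives for $a=1,2$
$$\|E_aV\|\lesssim\nu\sqrt{m/p},\qquad\|E_a\|\lesssim\nu\sqrt{n/p},\qquad\|E_a^\top\|_{2,\infty}\lesssim\nu\sqrt{m/p}.$$
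The last bound implies $\|E_2\|_{\mathrm F}\lesssim\nu\sqrt{mn/p}$. Conditioning on $E_2$ and applying (7) with $B=E_2^\top$, we obtain
$$\|E_1E_2^\top\|\lesssim\frac{\nu^2\sqrt{mn}}p\Big(1+\frac{L^{5/2}}{\sqrt{pn}}\Big)\lesssim\frac{\nu^2\sqrt{mn}}p.$$
So there is $\gamma$ with $\gamma^2\asymp\nu^2\sqrt{mn}/p$ such that $\|E_1V\|,\|E_2V\|\le\gamma$ and $\|E_1E_2^\top\|\le\gamma^2$.

Let $\Gamma=(R_1R_2^\top+R_2R_1^\top)/2$. Since $R^\top=VV^\top R^\top$, every unit vector $x$ satisfies
$$\big|x^\top\Gamma x-\|R^\top x\|_2^2\big|\le2\gamma\|R^\top x\|_2+\gamma^2\le\tfrac12\|R^\top x\|_2^2+3\gamma^2.$$
On $\ker R^\top$, which has codimension at most $r$, the first inequality gives $x^\top\Gamma x\le\gamma^2$. Hence the $(r+1)$-st eigenvalue of $\Gamma$ is at most $\gamma^2$. For unit $x\in\ker P$, the second inequality then gives $\|R^\top x\|_2^2\le8\gamma^2$. Thus $\|(I-P)R\|\le3\gamma$.

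Because $U=RV[V]_{\mathcal J,:}^\top$, (4) yields
$$\|(I-P)U\|^2\lesssim\gamma^2\,\frac mn\asymp\frac{\nu^2m}p\sqrt\delta.$$
By symmetry, the same bound holds for $\|U(I-Q)\|^2$. The projections $P,Q$ have rank $r$ and are independent of $E_3$, so (7) gives
$$\|P[E_3]_{:,\mathcal J}Q\|^2\lesssim\frac{\nu^2(r+L^3)}p+\frac{\nu^2L^5}{p^2}\lesssim\frac{\nu^2m}p\cdot\frac\ell k.$$
Here we used $m\ell/k\gtrsim\ell^2+L^5\ge r+L^3$ and $pm\gtrsim kL^5$. Finally,
$$U-\widehat U=(I-P)U+PU(I-Q)-P[E_3]_{:,\mathcal J}Q,$$
and the claim follows from (11). ∎

**Lemma 8.** *If $\|\widehat U-U\|\le s$, then (3) is feasible, and every feasible $\Theta$ satisfies*
$$\|U-U\Theta U\|\le11s,\qquad\|\Theta U\|_\eta\le3,\qquad\|\Theta^\top U^\top\|_\eta\le3.$$

*Proof.* By (4), the orthogonal projections onto the row and column spaces of $U$ have rows of norm at most $\eta$. Hence $\|M\|_\eta=\|M\|$ whenever the columns of $M$ lie in one of these spaces.

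Let $\Theta_*$ be the pseudoinverse of $U$ after its singular values that are at most $s$ have been set to zero. It has rank at most $r$ and norm at most $1/s$. It is unchanged by multiplication with the row-space projection on the left and the column-space projection on the right. So it satisfies the second line of (3).

Put $\Delta=\widehat U-U$. Then $\|\Theta_*\widehat U\|_\eta=\|\Theta_*U+\Theta_*\Delta\|\le2$, and likewise for the transposes. Moreover,
$$\widehat U-\widehat U\Theta_*\widehat U=(U-U\Theta_*U)+\Delta-\Delta\Theta_*U-U\Theta_*\Delta-\Delta\Theta_*\Delta,$$
and each of the five terms has norm at most $s$. Thus $\Theta_*$ is feasible.

For any feasible $\Theta$, we have $\|\Theta U\|_\eta\le\|\Theta\widehat U\|_\eta+\|\Theta\|_\eta\|\Delta\|\le3$, and likewise for the transposes. Expanding $U=\widehat U-\Delta$ in the same way gives $\|U-U\Theta U\|\le(5+1+2+2+1)s$. ∎

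**Lemma 9.** *With probability at least $1-n^{-7}$, we have $\|C_4\Theta R_4-X\|_\infty\le K_1\nu\varphi$, where $\varphi=\sqrt{n\Psi/N}$.*

*Proof.* Condition on the first three batches of each list, and assume the event of Lemma 7. This fixes $\Theta$. For an entry $(i,j)$, put
$$a^\top=[W]_{i,:}\,([W]_{\mathcal I,:})^\dagger,\qquad b^\top=[V]_{j,:}\,([V]_{\mathcal J,:})^\dagger.$$
By (4), $\|a\|_2,\|b\|_2\le\eta$, and
$$[X]_{i,j}=a^\top Ub,\qquad[C]_{i,:}=a^\top U,\qquad[R]_{:,j}=Ub.$$
Let $g^\top$ be row $i$ of $C_4-C$, and let $f$ be column $j$ of $R_4-R$. These vectors are independent, and
$$[C_4\Theta R_4-X]_{i,j}=-a^\top(U-U\Theta U)b+g^\top\Theta Ub+a^\top U\Theta f+g^\top\Theta f.$$

*The bias.* By Lemma 8, the first term has absolute value at most $11s\eta^2=22K_0\nu\varphi$.

*The linear terms.* Lemma 8 gives $\|\Theta Ub\|_2\le3\eta$ and $\|\Theta Ub\|_\infty\le3\eta^2$. By (9) and (11),
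$$|g^\top\Theta Ub|\lesssim\nu\eta\sqrt{L/p}+\nu\eta^2L^{3/2}/p\lesssim\nu\sqrt{kLn/N}\le\nu\varphi.$$
The third term is symmetric.

*The quadratic term.* Apply (8) to $\Theta f$, and (9) to each of its coordinates. By (3) and (11),
$$\|\Theta f\|_2\lesssim\frac{\nu}{s\sqrt p}\Big(\sqrt r+\sqrt L+\frac{\eta L^{3/2}}{\sqrt p}\Big)\lesssim\frac{\nu(\sqrt r+\sqrt L)}{s\sqrt p},$$
$$\|\Theta f\|_\infty\lesssim\frac\nu s\Big(\eta\sqrt{\frac Lp}+\frac{\eta^2L^{3/2}}p\Big)\lesssim\frac\nu{s\sqrt L}.$$
Now condition on $f$ and apply (9) to $g$. This gives
$$|g^\top\Theta f|\lesssim\frac{\nu^2\ell}{sp}\lesssim\frac\nu\varphi\cdot\frac{k\ell n}N\le\nu\varphi.$$
A union bound over $O(n^2)$ events finishes the proof. ∎

*Proof of Theorem 2.* Each preliminary pass receives at least $N/(3T)\ge(K/3)n(\Psi+kL^5)$ samples. For $K$ large, (10) holds for every pass. Lemma 9, applied conditionally on the earlier passes, bounds the error of a preliminary pass by $K_1\nu\sqrt{3/K}\le\nu/4$.

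We claim that $\|X-Z\|_\infty\le2^{-t}\beta$ after $t$ preliminary passes. This holds for $t=0$. For $t\le T-2$ we have $2^{-t}\beta\ge\sigma$, so $\nu=2^{1-t}\beta$ is admissible and the next error is at most $2^{-t-1}\beta$.

After $T-1$ passes, the error is at most $\sigma$. Hence $\nu=2\sigma$ is admissible in the last pass, and Lemma 9 gives the stated bound. Since $T\le n$, the total failure probability is at most $n^{-5}$. ∎

### 4.2 Proof of Theorem 3

We prove three lower bounds for $\operatorname{Err}(D)^2$, of orders
$$\sigma^2kLn/N,\qquad\sigma^2k\sqrt{rL}\,n/N,\qquad\sigma^2k^2/\lambda.$$
Each construction remains valid when its scale is reduced, and its entries are at most a constant times the error it forces. Reducing the scale until $\|X\|_\infty\le\beta$ gives the minimum with $\beta^2$.

We use Fano's inequality in the following form. If an index is uniform on $[M]$ and the data have the corresponding law among $\mathsf P_1,\dots,\mathsf P_M$, then for any law $\mathsf P_0$ the index can be guessed with probability at most
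$$\frac{M^{-1}\sum_a\operatorname{KL}(\mathsf P_a\|\mathsf P_0)+\log2}{\log M}.\tag{12}$$

**Step 1: the term $kL$.** We adapt the block construction of [3, 4]. Let $b=\lceil n/k\rceil\le2n/k$, so that $rb\le n/2$. Let $S_1$ consist of the $b$ columns with the smallest expected sample counts. Together they receive at most $2N/k$ samples in expectation.

Extend $S_1$ to disjoint column sets $S_1,\dots,S_r$, and take disjoint row sets $S_1',\dots,S_r'$, all of size $b$. For each of the at least $n/2$ rows $i$ outside the row sets, put
$$X_0=\varepsilon\sum_{a=1}^r\mathbf 1_{S_a'}\mathbf 1_{S_a}^\top,\qquad X_i=X_0+\varepsilon e_i\mathbf 1_{S_1}^\top.$$
The singular vectors of $X_i$ are normalized indicators of disjoint sets of size at least $n/k$. So $X_i$ is $\mu$-incoherent, with rank $r$ and condition number at most $\sqrt2$. Distinct $X_i$ are at entrywise distance $\varepsilon$.

The average divergence from the data law of $X_0$ is at most $2\varepsilon^2N/(\sigma^2kn)$. For $\varepsilon^2\le\sigma^2kLn/(8N)$, this is at most $L/4$, and (12) is at most $1/2$. Hence $\operatorname{Err}(D)\ge\varepsilon/2$.

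**Random factors.** The remaining steps use $X=\tau FG^\top$ with $F,G\in\mathbb R^{n\times r}$. Put $h^2=\mu/4\ge1$ and $M=\lceil n^{1/8}\rceil$. Each factor starts as a matrix of independent uniform signs. Then at most $M$ of its rows are replaced by vectors of squared norm at most $2h^2r=k/2$.

A sign matrix $F_0$ satisfies $\mathbb E\|F_0^\top F_0/n-I\|_{\mathrm F}^2\le r^2/n\le c^2$. The replacement changes the normalized Gram matrix by at most $Mk/n$ in norm. So, with probability at least $0.99$, both $F^\top F/n$ and $G^\top G/n$ lie between $I/2$ and $3I/2$. On this event, $X$ is $\mu$-incoherent, has rank $r$ and condition number at most $3$, and satisfies $\|X\|_\infty\le\tau k/2$. It therefore suffices to show that every estimator fails with probability at least $0.3$ under the random construction.

**Step 2: the term $k\sqrt{rL}$.** By Step 1, we may assume $r\ge K_2L$. Choose distinct rows $i_1,\dots,i_M$ uniformly at random and, independently, distinct columns $j_1,\dots,j_M$. Replace row $i_a$ of $F$ by $hz_a^\top$ and row $j_a$ of $G$ by $hz_a'^\top$.

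Here $z_a,z_a'\in\mathbb R^r$ are standard Gaussian vectors. They are all independent, except that for one uniformly random index $a_*$ the pair is jointly Gaussian with $\operatorname{Cov}(z_{a_*},z_{a_*}')=I/2$. Reveal the chosen rows and columns, and all the sign rows, to the estimator. Choose $\tau$ so that
$$\theta:=\frac{\tau^2h^2N}{\sigma^2n}\le\frac14\sqrt{\frac Lr}.$$

By Bernstein's inequality and $r\ge K_2L$, with probability at least $0.99$ all the Gaussian vectors have squared norm at most $2r$, and
$$\langle z_{a_*},z_{a_*}'\rangle>3r/8,\qquad\langle z_a,z_a'\rangle<r/8\quad(a\ne a_*).$$
On this event, an estimate with entrywise error at most $\tau h^2r/8$ identifies $a_*$ as the maximizer of $[\widehat X]_{i_a,j_a}$. We show that $a_*$ is unlikely to be identified.

First replace the observations at all positions $(i_a,j_b)$ by pure noise. Each such position receives at most $N/n^2$ samples in expectation, and $\sum_{a,b}\mathbb E\langle z_a,z_b'\rangle^2\le M^2r+r^2$. The divergence between the original and modified joint laws of parameters and data is therefore at most
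$$\frac N{n^2}\cdot\frac{\tau^2h^4}{2\sigma^2}(M^2r+r^2)=\frac{\theta k(M^2+r)}{8n}.$$
Since $\theta\le1$ and $r\le k\le c\sqrt n$, Pinsker's inequality bounds their total variation distance by $0.01$.

In the modified experiment, condition on $D$ and on everything revealed. Let $Y_a$ and $Y_a'$ collect the unmodified observations in row $i_a$ and column $j_a$. Let $\mathsf P_a$ be the law of the data given $a_*=a$, and let $\mathsf P_0$ be the law with no correlated pair. These laws differ only in the dependence between the centered Gaussian vectors $Y_a$ and $Y_a'$.

Under $\mathsf P_a$, the canonical correlations $\rho_u$ of these two vectors are at most $1/2$, and both of their covariance matrices dominate $\sigma^2I$. Hence
$$\operatorname{KL}(\mathsf P_a\|\mathsf P_0)=-\frac12\sum_u\log(1-\rho_u^2)\le\sum_u\rho_u^2\le\frac{\|\operatorname{Cov}(Y_a,Y_a')\|_{\mathrm F}^2}{\sigma^4}.$$
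Each entry of this cross-covariance is $\tau^2h^2/2$ times the inner product of two independent sign vectors, which has second moment $r$. Since $i_a$ and $j_a$ are independent and uniform, the expected number of entries is at most $(N/n)^2$. The expected divergence is thus at most $\theta^2r/4\le L/64$.

By (12), $a_*$ is guessed with probability at most $1/4$ in the modified experiment, and at most $0.26$ in the original one. Consequently $\operatorname{Err}(D)\ge\tau h^2r/8$. At the largest permitted $\tau$,
$$(\tau h^2r)^2=\frac{\sigma^2k\sqrt{rL}\,n}{16N}.$$

**Step 3: the term $k^2/\lambda$.** Choose $(i,j)$ uniformly from $[n]^2$ and reveal it. Take $\tau^2\le\sigma^2/(2\lambda)$. For $\omega\in\{\pm1\}^r$, draw independent pairs of sign vectors $(x^a,w^a)$, $a\in[r]$, each uniform subject to $x_i^aw_j^a=\omega_a$. Use the $x^a$ as the columns of $F$ and the $w^a$ as those of $G$. Then multiply row $i$ of $F$ and row $j$ of $G$ by $h$.

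Under $\omega=\pm\mathbf 1$, we have $[X]_{i,j}=\pm\tau k/4$. We show that these two cases are almost indistinguishable.

Fix $(i,j)$ and a realization of $D$ with $\|D\|\le\lambda$. Let $\mathsf P_\omega$ be the law of the data. Let $\mathsf Q_\pm$ be the corresponding laws when only one component $(x,w)$ is present, with $x_iw_j=\pm1$. Adding the other $r-1$ independent components cannot increase total variation distance. Changing $\omega$ one coordinate at a time therefore gives
$$\operatorname{TV}(\mathsf P_{\mathbf 1},\mathsf P_{-\mathbf 1})\le r\operatorname{TV}(\mathsf Q_+,\mathsf Q_-).\tag{13}$$

We bound the right side by information percolation [20, 21], and include the short argument of [20]. Let $x,w$ be independent uniform sign vectors, and put $\zeta=x_iw_j$. For a position $e=(u,v)$, the observations at $e$ are equivalent to one variable $O_e\sim\mathcal N(\alpha_eb_e,1)$, where
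$$b_e=x_uw_v,\qquad\alpha_e^2=\frac{\tau^2}{\sigma^2}\,[D]_{u,v}\,h^{2\cdot\mathbf 1\{u=i\}+2\cdot\mathbf 1\{v=j\}}.$$

The channel from $b_e$ to $O_e$ contracts divergence by the factor $\pi_e=\min\{1,\alpha_e^2\}$. To see this, let $\phi_\pm$ be its output densities and put $\phi_t=t\phi_++(1-t)\phi_-$. By Cauchy–Schwarz,
$$t(1-t)\int\frac{(\phi_+-\phi_-)^2}{\phi_t}\le\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2=2\big(1-e^{-\alpha_e^2/2}\big)\le\alpha_e^2.$$
The left side is the ratio of the second derivatives in $t$ of $\operatorname{KL}(\phi_t\|\phi_{t_0})$ and of the divergence between the corresponding inputs. Integrating twice from $t_0$ gives the factor $\alpha_e^2$, and ordinary data processing gives the factor $1$.

It follows that the conditional mutual informations satisfy
$$\mathsf I(\zeta;O_e\mid\text{other outputs})\le\pi_e\,\mathsf I(\zeta;b_e\mid\text{other outputs}).$$
The right side is the information supplied by a channel that reveals $b_e$ with probability $\pi_e$ and erases it otherwise. Replace the channels one at a time by these erasure channels. The information about $\zeta$ never decreases.

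View the revealed positions as the edges of a bipartite graph on the rows and columns. Unless they connect row $i$ to column $j$, they say nothing about $\zeta$. With Pinsker's inequality, we obtain
$$\tfrac12\operatorname{TV}(\mathsf Q_+,\mathsf Q_-)^2\le\mathsf I\big(\zeta;(O_e)_e\big)\le\mathbb P(\text{row }i\text{ is connected to column }j).$$

A simple path from row $i$ to column $j$ has odd length and meets each endpoint once. A union bound over such paths shows that the connection probability is at most
$$h^4\sum_{t\ge0}\Big(\frac{\tau^2}{\sigma^2}\Big)^{2t+1}\big[D(D^\top D)^t\big]_{i,j}.$$
The average entry of $D(D^\top D)^t$ is at most $\lambda^{2t+1}/n$. Since $\tau^2\lambda/\sigma^2\le1/2$, the average of the last display over $(i,j)$ is at most $h^4/n$.

Combining this with (13) and Jensen's inequality, and allowing for the event $\|D\|>\lambda$, we get
$$\mathbb E\operatorname{TV}(\mathsf P_{\mathbf 1},\mathsf P_{-\mathbf 1})\le0.01+rh^2\sqrt{2/n}\le0.01+k/\sqrt n\le0.02.$$
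If $\omega=\pm\mathbf 1$ with equal probability, every estimator thus misses the sign of $[X]_{i,j}$ with probability at least $0.49$. Hence $\operatorname{Err}(D)\ge\tau k/4$. At the largest permitted $\tau$, the square of this bound is $\sigma^2k^2/(32\lambda)$. ∎

### 4.3 Proofs of Theorems 4 and 5

For a nonnegative matrix, the squared spectral norm is at most the product of the largest row sum and the largest column sum. Under Assumption 2 we have $N/n\ge KL$, so Chernoff's inequality gives the following with probability at least $0.99$.

- For plain CCS, the count matrix of $\Omega_R$ has row sums at most $N/m$ and column sums at most $N/n$. The transposed statement holds for $\Omega_C$. Hence $\|D\|\le2N/\sqrt{mn}$.
- For core-weighted CCS, every row and column has expected count at most $N/m$. Hence the workload, and therefore $\|D\|$, is at most $2N/m$.

*Proof of Theorem 4.* Theorem 2 gives the upper bound. With the values of $\lambda$ above, $k\ell n/N+k^2/\lambda\asymp n\Psi/N$. Assumption 2 gives $\sigma^2n\Psi/N\le\sigma^2\le\beta^2$, so Theorem 3 gives the matching lower bound. ∎

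*Proof of Theorem 5.* A design with workload at most $\Lambda$ has $\|D\|\le\Lambda$. The hypotheses imply $k\ell n/N+k^2/\Lambda\le1$, so Theorem 3 gives the lower bound.

For the upper bound, the stated width satisfies $m\ge2N/\Lambda$. The drawn locations therefore respect the cap with probability at least $0.99$. Since $k\le c\sqrt n$, we have
$$m\ge\min\{n,\ nL/k\}\ge K(kL+L^3)$$
for $c$ small and $n$ large. The definition of $m$ also gives
$$\Psi=k\ell+\frac{k^2m}n\le3k\ell+\frac{4k^2N}{n\Lambda}.$$
Thus Assumption 2 holds when $K'\ge8K$, and Theorem 2 gives the claimed error. ∎

## 5 Conclusion and Future Directions

In the regime of Section 2.1, the worst-case entrywise error of noisy matrix completion has two parts. One depends only on the number of samples, and no non-adaptive design avoids it. The other is governed by the spectral norm of the design, and concentration reduces it. A core-weighted cross achieves the best trade-off between accuracy and workload, and the original CCS model is optimal once its cross is narrow enough.

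Three directions remain open. First, our matching bounds require $\mu r\le c\sqrt n$ and an error below the noise level. Larger ranks and smaller sample sizes may behave differently. Second, our solver uses sample splitting, known parameters and a semidefinite program, and we have not tested it numerically. It would be useful to attain the same rates at the cost of ICURC. Third, for tensors the corresponding design problem asks how to divide the samples between a core and its fibers.
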